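\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Cr}{\mathcal C}
\newcommand{\Ad}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\m}{\mathfrak m}
\newcommand{\sv}{\mathsf v}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\supp}{\operatorname{supp}}
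\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip}

\title{A Necessary and Sufficient Condition for the Observability of Waves across a Convex Interface, for Almost Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation in a strictly convex domain of $\RR^d$, $d\ge2$, containing a strictly convex inclusion in which waves travel faster. The density is smooth, defines a simple metric, and keeps both boundaries strictly convex. Rays split at the interface, and their branches can cancel one another. We prove that for almost every such density, with respect to a Gaussian measure, these cancellations do not affect observability. Boundary observability in some time, with a continuous weight, holds if and only if every ray has at least one branch that reaches the observation region and every gliding ray of the outer boundary meets that region. An example with concentric discs shows that the equivalence does not hold for every density.
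\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Statement of the problem}

This paper is about the boundary observability of waves that cross an interface. Let $d\ge2$, and let $\Omega_2\Subset\Omega$ be bounded convex domains of $\RR^d$ with smooth, positively curved boundaries. Put $\Omega_1=\Omega\setminus\overline\Omega_2$, $\Sigma=\partial\Omega_2$ and $Y=\partial\Omega\cup\Sigma$, and fix constants $0<c_1<c_2$. The system is
\begin{equation}\label{wave}
\begin{cases}
(\rho(x)\partial_t^2-c_i^2\Delta)u^i=0&\text{in }\RR\times\Omega_i,\quad i=1,2,\\
u^1=u^2,\quad c_1^2\partial_nu^1=c_2^2\partial_nu^2&\text{on }\RR\times\Sigma,\\
u^1=0&\text{on }\RR\times\partial\Omega,
\end{cases}
\end{equation}
with data in $H^1_0(\Omega)\times L^2(\Omega)$ and conserved energy $E(u)=\sum_i\int_{\Omega_i}\rho|\partial_tu^i|^2+c_i^2|\nabla u^i|^2$.

Let $\Ad$ be the set of positive $\rho\in C^\infty(\overline\Omega)$ such that $\partial\Omega$ and $\Sigma$ are strictly convex for the metric $\rho\,dx^2$, and this metric is simple: two points of $\overline\Omega$ are joined by a unique geodesic, which depends smoothly on them. The set $\Ad$ is open. It contains $\rho=1$, the case studied by Lions \cite{Lions} and Gagnon \cite{Gagnon}. We always assume $\rho\in\Ad$.

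\begin{defn}
Let $b\ge0$ be continuous on $\partial\Omega$ and let $\Gamma=\{b>0\}$. The system is \emph{observable} with weight $b$ if there are $T,C>0$ such that all solutions satisfy
\begin{equation}\label{obs}
E(u)\le C\int_0^T\!\!\int_{\partial\Omega}b^2|\partial_nu^1|^2\,d\sigma\,dt .
\end{equation}
\end{defn}

By duality \cite{Lions}, this is equivalent to exact controllability in $L^2\times H^{-1}$ by Dirichlet controls $bv$ with $v\in L^2((0,T)\times\partial\Omega)$. Continuous weights are used, as in \cite{BG}, to obtain an exact equivalence with a geometric condition.

\subsection{The problematic}

Without an interface, observability means that every ray meets $\Gamma$ \cite{BLR,BG}. With an interface, a ray generates a tree of reflected and refracted branches. One expects observability to fail if the whole tree avoids $\Gamma$. The difficulty is the converse. At a point of $\Sigma$ two rays come in and two go out, and the incoming waves can cancel on one of the outgoing rays. Observing that ray therefore gives no bound on either incoming wave.

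The microlocal method of \cite{Gagnon} handles this by observing two of the four rays at each splitting point. It needs a large region $\Gamma$ and a geometric construction that makes the recursion stop. The question of sharp conditions is raised there and left open.

We show that one observed branch is enough for almost every density. This cannot follow from the transport of defect measures alone, since it is false for some densities. It rests on the phases of the waves, and on the fact that a single smooth random density randomizes these phases at all high frequencies.

\subsection{Notations}

Let $p_i=c_i^2|\xi|^2-\rho(x)$. For $z=(y,\eta)\in T^*Y$ put $-z=(y,-\eta)$ and
\[
\lambda_i(z)=c_i\big(\rho(y)-c_i^2|\eta|^2\big)^{1/2}\in[0,\infty)\cup\ii[0,\infty).
\]
The hyperbolic sets are $\Hy_1=\{z\in T^*Y:\lambda_1>0\}$ and $\Hy_2=\{z\in T^*\Sigma:\lambda_2>0\}\subset\Hy_1$. We call $z$ \emph{critical} if $z\in\Cr:=\partial\Hy_2$, and \emph{normal} if $\eta=0$.

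A \emph{ray} is a pair $e=(z,i)$ with $z\in\Hy_i$. It stands for the bicharacteristic of $p_i$ in $\{p_i=0\}$ that enters $\Omega_i$ with tangential covector $z$, followed until its next transversal intersection with $Y$. The tangential covector there is $\F_iz$, and the collision map $\F_i$ is a bijection of $\Hy_i$. The \emph{ends} of $e$ are $z$ and $\F_iz$, and its reverse is $\bar e=(-\F_iz,i)$. A ray is \emph{singular} if it is tangent to $\Sigma$ or has a critical end. It is \emph{ordinary} if it is not singular and has no normal end.

The scattering matrix $S(z)$, $z\in\Hy_1$, equals $-1$ over $\partial\Omega$. Over $\Sigma$ it is
\begin{equation}\label{S}
S=\frac1{\lambda_1+\lambda_2}\begin{pmatrix}\lambda_1-\lambda_2&2\sqrt{\lambda_1\lambda_2}\\2\sqrt{\lambda_1\lambda_2}&\lambda_2-\lambda_1\end{pmatrix}\text{ on }\Hy_2,\qquad S=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\text{ elsewhere}.
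\end{equation}
It is unitary. The \emph{successors} of $e=(z,j)$ are the rays $e'=(\F_jz,i)$, and we write $S_{e'e}=S_{ij}(\F_jz)$. A \emph{chain} is a sequence of rays, each a successor of the previous one. A \emph{branch} is a chain whose coefficients $S_{e'e}$ are nonzero. This only forbids reflection at Brewster's angle, where $|\eta|^2=\rho/(c_1^2+c_2^2)$.

\begin{defn}
The pair $(\rho,\Gamma)$ satisfies the \emph{branch control condition} (BCC) if every ray begins a finite branch whose last ray has an end over $\Gamma$, and every geodesic of $(\partial\Omega,\rho\,dx^2)$ meets $\Gamma$.
\end{defn}

Let $(f_l)_{l\ge3}$ be the real trigonometric basis, ordered by degree, of a cube containing $\overline\Omega$ in its interior. Let $(\gamma_l)$ be independent standard Gaussian variables. For $\rho_0\in C^\infty(\overline\Omega)$ and $\sigma>0$, the function
\begin{equation}\label{random}
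\rho=\rho_0+\sigma\sum_{l\ge3}l^{-\log\log l}\gamma_lf_l
\end{equation}
is almost surely smooth, and its law has full support in $C^\infty(\overline\Omega)$.

\begin{defn}
A property holds for \emph{almost every} $\rho\in\Ad$ if, for all $\rho_0$ and $\sigma$, it holds almost surely on the event that \eqref{random} belongs to $\Ad$.
\end{defn}

Such a property is prevalent in the sense of \cite{HSY}. In particular it holds on a $C^\infty$-dense subset of $\Ad$.

\subsection{Strategy of the proof and statement of the main results}

The proof of observability goes as follows.

\step{Step 1: Reduction to ordinary rays}
If observability fails, there are quasimodes that are invisible from $\Gamma$. For almost every $\rho$, recurrence shows that their energy is carried by ordinary rays.

\step{Step 2: The problem on a tree}
We unfold the network of rays into a tree. There, an approximate stationary wave separates into a part that only merges and a part that only splits. Neither part can avoid a branch by cancellation. This gives a quadratic inequality on each tree.

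\step{Step 3: Decoherence}
For almost every $\rho$, inequalities on the trees pass to the Fourier integral operators that propagate the waves (Theorem \ref{deco}). This is the main step. It combines a quantitative bound on the cycles of the network with the noncommutative Khintchine inequality.

\medskip
The main result is the following.

\begin{thm}\label{main}
For almost every $\rho\in\Ad$, and for all continuous weights $b\ge0$, the system \eqref{wave} is observable with weight $b$ if and only if $(\rho,\{b>0\})$ satisfies BCC.
\end{thm}

The null set does not depend on $b$. For such $\rho$, an open set $\Gamma$ satisfying BCC also gives \eqref{obs} with $b=\mathbf 1_\Gamma$. The null set cannot be removed.

\begin{thm}\label{counter}
There are concentric discs $\Omega_2\Subset\Omega$, speeds $c_1<c_2$, and a set $\Gamma\subset\partial\Omega$, the complement of three closed arcs, with the following properties. For $\rho=1$, BCC holds but \eqref{obs} with $b=\mathbf 1_\Gamma$ fails for every $T$. For almost every $\rho$ in a neighbourhood of $1$, it holds for some $T$.
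\end{thm}

The branch condition allows very small observation regions.

\begin{cor}\label{coating}
Let $\Omega_2\subset\RR^2$ be bounded by an ellipse that is not a circle, let $c_1<c_2$, and let $\kappa>0$. If $\Omega$ is the $\eps$-neighbourhood of $\Omega_2$ and $\eps$ is small enough, there is an open set $\Gamma\subset\partial\Omega$ of length less than $\kappa$ such that \eqref{obs} holds with $b=\mathbf 1_\Gamma$, in some time, for almost every $\rho$ in a neighbourhood of $1$.
\end{cor}

\subsection{State of the art}

Lions \cite{Lions} treated a star-shaped fast inclusion by multipliers, and Baudouin, Mercado and Osses \cite{BMO} proved Carleman estimates for a convex one. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently extended the multiplier method to rough coefficients and intersecting interfaces. Their observation region is $\Gamma(x_0)=\{(x-x_0)\cdot n>0\}$, which for \eqref{wave} with $x_0\in\Omega_2$ is all of $\partial\Omega$. Gagnon \cite{Gagnon} obtained sufficient conditions with $x_0\notin\overline\Omega$ in dimension two, under an additional hypothesis on the rays. These results concern prescribed coefficients, so Theorem \ref{main} does not contain them. We know of no earlier condition on the rays that is both necessary and sufficient, even generically.

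Miller \cite{Miller} described the refraction of semiclassical measures. Maci\`a and Zuazua \cite{MZ} used Gaussian beams to show that a slow inclusion can prevent observability. Filippas \cite{Filippas} proved quantitative approximate controllability with no condition on the rays. Jakobson, Safarov and Strohmaier \cite{JSS} studied branching rays in quantum ergodicity. Their results concern a density-one family of eigenfunctions, whereas observability requires control of all quasimodes.

Several ideas in the decoherence step come from other subjects. Proposition \ref{haag} is modelled on Haagerup's inequality for free groups \cite{Haagerup}. The closest precedent is the theorem of Mohanty, O'Donnell and Paredes \cite{MOP}: random signs on a regular graph with $n$ vertices give the spectral radius of the tree, provided balls of radius $\gg(\log\log n)^2$ contain at most one cycle. See \cite{OW,BC} for matrix coefficients, and \cite{AFH} for non-backtracking operators on trees. We also use folding \cite{Stallings} and a form of colour coding \cite{AYZ}. Quantitative prevalence of properties of periodic orbits goes back to Kaloshin and Hunt \cite{KH}. Random phases created by a small-scale potential, depending on the frequency, are used by Ingremeau and Vogel \cite{IV}.

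\subsection{Structure of the paper}

Section \ref{sec2} contains the almost sure properties of the rays, the description of the defect measures and the decoherence theorem. Theorem \ref{main} is proved in Section \ref{sec3}. Theorem \ref{counter} and Corollary \ref{coating} are proved in Section \ref{sec4}. We use the standard semiclassical calculus \cite{Zworski}. The letters $c,C$ denote positive constants that may change from line to line.

\section{The branching rays and the propagation theorem}\label{sec2}

\subsection{Description of the rays near the boundary}

Let $x_n$ be the distance to $Y$ in $\Omega_i$. In normal coordinates,
\[
p_i=c_i^2\big(\xi_n^2-q_i(x_n,z)\big),\qquad q_i^0:=q_i(0,\cdot)=c_i^{-4}\lambda_i^2 .
\]
On $\{x_n=q_i^0=0\}$, strict convexity gives $\partial_{x_n}q_i<0$ on $\partial\Omega$ and on the inner side of $\Sigma$ (gliding points). It gives $\partial_{x_n}q_1>0$ on the outer side of $\Sigma$ (diffractive points). The gliding points carry the geodesic flow of the boundary, and those of $\Sigma$ form the set $\Cr$. Near gliding points, on $\{p_i=0\}$,
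\begin{equation}\label{glide}
q_i^0\asymp\xi_n^2+x_n,\qquad H_{p_i}q_i^0=O(x_n).
\end{equation}
By convexity and uniqueness of geodesics, a ray leaving $\Sigma$ into $\Omega_1$ ends on $\partial\Omega$.

Let $\tau(e)$ be the Hamiltonian duration of $e=(z,i)$. Put $\ell(e)=1$ if $e$ leaves $\Sigma$ into $\Omega_1$, and $\ell(e)=\lambda_i(z)$ otherwise.

\begin{lem}\label{short}
We have $\tau\asymp\ell$. If $e'$ is the reflected successor of $e$, then $\ell(e')\asymp\ell(e)$ and $|\ell(e')-\ell(e)|\le C\ell(e)^2$. If $e'$ is the refracted successor, then $|S_{e'e}|^2\le C\ell(e)\ell(e')$. Every infinite chain has infinite duration.
\end{lem}

\begin{proof}
Near gliding points $\dot\xi_n\asymp-1$, so $\tau\asymp\lambda_i$. By \eqref{glide}, $\log q_i^0$ changes by $O(\tau)$ along such a ray. All other rays have duration bounded above and below. Together with \eqref{S}, this proves the estimates. A chain of finite duration eventually consists of short rays, hence of reflections. Then $\ell_{n+1}\ge\ell_n(1-C\ell_n)$, which is incompatible with $\sum\ell_n<\infty$.
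\end{proof}

\subsection{The rays of almost every density}

Fix integers $k_0\ll k_1$, large in terms of $d$. A \emph{window} $(K,\V)$ consists of a compact set $K\subset T^*Y\times\{1,2\}$ and a $C^{k_1}$-ball $\V\subset\Ad$ such that a fixed neighbourhood of $K$ consists of ordinary rays, uniformly for $\rho\in\V$. Uniformly means that tangency and the normal, critical and glancing angles are avoided by a fixed margin. Countably many windows suffice to contain every pair (compact set of ordinary rays, density). Constants may depend on the window.

The distance between two rays is the sum of the distances between corresponding ends, plus $1$ if they lie on different sides. Two rays are \emph{$\delta$-twins} if one is within $\delta$ of the other or of its reverse.

\begin{lem}\label{steer}
Let $\rho\in\V$, let $e=(z,i)$ and $e'$ belong to $K\cup\bar K$, and let $r$ be small.
\begin{enumerate}
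\item[(a)] If $e,e'$ are not $\delta$-twins, the points of the middle third of $e$ within distance $r$ of $e'$ lie in an arc of length $Cr/\delta$.
\item[(b)] For each point $x$ of that middle third, $\partial_\rho\F_i(z)$ has a right inverse with values in $C^5_c(B(x,r))$ and norm at most $Cr^{-7}$.
\end{enumerate}
\end{lem}

\begin{proof}
The middle third stays away from $Y$. If two of its points, at distance $s$, are within $r$ of $e'$, simplicity of the metric shows that the rays are $Cr/s$-twins. This proves (a).

A perturbation $\phi$ of $\rho$ vanishing on $e$ produces a normal variation $J$ of the geodesic that solves the Jacobi equation $J''+\mathcal RJ=\frac12\nabla(\phi/\rho)$. Let $J_0$ be the normal Jacobi field giving the desired variation of the end. Take $J=\theta J_0$, where $\theta$ passes from $0$ to $1$ on an arc of length $r/2$ around $x$. The equation prescribes the normal gradient of $\phi$ on that arc. Extend $\phi$ linearly in Fermi coordinates and cut it off at scale $r$.
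\end{proof}

The same construction, without uniformity, steers any geodesic from any of its points outside $Y$.

Let $n<n'$, and let $F$ be a $C^2$ map from an open subset of $\RR^n\times C^4(\overline\Omega)$ to $\RR^{n'}$. Call $(z,\rho)$ \emph{$\kappa$-regular} if the following hold: $|z|\le1/\kappa$; $F$ is defined on the ball of radius $\kappa$ around $(z,\rho)$, with first and second derivatives bounded by $1/\kappa$; and $\partial_\rho F(z,\rho)$ has a right inverse into $C^5_c(\Omega)$ of norm at most $1/\kappa$.

\begin{lem}\label{prob}
For small $\kappa$, the probability that $|F(z,\rho)|\le\eps$ at some $\kappa$-regular point $(z,\rho)$ is at most $\eps\,\kappa^{-C\log\log(1/\kappa)}$, with $C$ independent of $F$. In particular, almost surely $F(\cdot,\rho)$ has no zero at which $\partial_\rho F$ maps $C_c^5(\Omega)$ onto $\RR^{n'}$.
\end{lem}

\begin{proof}
Approximate the right inverse in $C^4$ by trigonometric polynomials of degree $\kappa^{-C}$. By the Cauchy--Binet formula there are $n'$ modes, of index at most $\kappa^{-C}$, such that the Jacobian of $F$ with respect to their coefficients $t\in\RR^{n'}$ has modulus at least $\kappa^C$. We may assume that $\eps$ is smaller than a large power of $\kappa$, and move $z$ to a point of an $\eps$-net, where $|F|\le2\eps/\kappa$. There are at most $\kappa^{-C}\eps^{-n}$ choices for this point and the modes.

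Fix one choice and all the other coefficients. The relevant values of $t$ lie in balls of radius $\kappa^C$ on which $t\mapsto F$ is injective with Jacobian at least $\kappa^C$. They therefore fill a volume at most $\kappa^{-C}\eps^{n'}$ in each unit cube. By \eqref{random}, the suprema of the density of $t$ over the unit cubes have sum at most $\kappa^{-C\log\log(1/\kappa)}$. This proves the bound. For the last assertion, let $\eps\to0$ and then $\kappa\to0$.
\end{proof}

Let $\G$ be the graph with vertices $\{z,-z\}$, $z\in\Hy_1$, and edges $\{e,\bar e\}$. Its degrees are at most $4$. A chain gives a walk in $\G$, which can turn back only at a normal vertex. The \emph{rank} of a finite connected graph is its number of independent cycles.

\begin{prop}\label{generic}
For almost every $\rho\in\Ad$ the following hold.
\begin{enumerate}
\item[(a)] Let a finite connected subgraph of $\G$ have rank $\beta$, $n_0$ normal vertices, and a total of $n_1$ critical vertices and tangent edges. Then
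\[
(2d-2)\beta+(d-1)n_0+n_1\le2d-2 .
\]
\item[(b)] Let $\Cr_*$ be the set of $z\in\Cr$ whose component in $\G$ contains a normal vertex or a second critical vertex. Every gliding trajectory in $\Cr$ meets $\Cr_*$ for a set of times of measure zero.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Choose a rooted spanning tree of the subgraph. Move the covector $z$ of the root, and transport it along the tree by the maps $\pm\F_i$, ignoring the inclusion along tangent edges. If the root is normal or critical, keep it so; this lowers the number $2d-2$ of parameters by $d-1$ or by $1$. The remaining conditions are equations $F(z,\rho)=0$. There are $2d-2$ for the closing of each edge outside the tree, $d-1$ for each other normal vertex, and one for each other critical vertex and each tangent edge.

Attach the equations of a vertex to its parent edge. Order the edges away from the root, with those outside the tree last. Distinct edges meet in finitely many points, so each edge can be steered by a perturbation that misses all the others. On a tangent edge we use one perturbation before the contact and one after it. These perturbations vary the equations of that edge arbitrarily and leave those of earlier edges unchanged. So $\partial_\rho F$ is onto. There are countably many combinatorial types, and Lemma \ref{prob} excludes those with more equations than parameters.

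(b) Otherwise, for all small rational $s$, some gliding trajectory contains $(2d-2)^2$ points of $\Cr_*$ spaced by time $s$. This follows from the continuity of translations in $L^1$. By (a), some $2d-2$ of them lie in distinct components of $\G$. Each begins a simple path to another normal or critical vertex, which imposes at least one equation. These equations are steered independently as in (a), by perturbations that vanish near $\Sigma$. For fixed $s$, the starting points depend on only $\dim\Cr=2d-3$ parameters. Lemma \ref{prob} applies again.
\end{proof}

We need a quantitative form of the bound $\beta\le1$. A \emph{$\delta$-graph} is a finite connected graph whose oriented edges are labelled by rays of $K\cup\bar K$, subject to two rules. Opposite orientations carry reversed rays. If two distinct edges leaving a vertex have labels $(z,i)$ and $(z',i')$, then either $z'$ is within $\delta$ of $-z$, or $i'\ne i$ and $z'$ is within $\delta$ of $z$. Since the rays are ordinary, these two labels are at distance at least $c$ when $\delta$ is small. A \emph{$\delta$-bicycle} is a $\delta$-graph of rank $2$ without leaves. An \emph{immersion} of graphs is a map that is injective on the edges leaving each vertex.

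\begin{lem}\label{fold}
In a $\delta$-graph with at most $M$ edges, choose some pairs of edges whose labels are $\delta$-twins. If $C^M\delta$ is small, there is a surjective immersion onto a $C^M\delta$-graph that identifies these pairs.
\end{lem}

\begin{proof}
Identify the pairs one at a time, with the appropriate orientations, keeping one of the two labels. Whenever two edges leaving a vertex have the same side and nearly the same initial covector, identify them too. There are at most $M$ identifications, and each multiplies the errors by at most a constant. Labels move by at most $C^M\delta$. Hence no edge is identified with its reverse, and no two edges leaving a vertex of the original graph are identified.
\end{proof}

\begin{prop}\label{bicycle}
Put $\delta_M=\exp(-\exp M^{1/10})$. For almost every $\rho\in\V$ and all large $M$, there is no $\delta_M$-bicycle with at most $M$ edges.
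\end{prop}

\begin{proof}
For $0\le s\le C\log^2M$ put $t_s=M^{-s}\exp M^{1/10}$ and $\eps_s=e^{-t_s}$. For large $M$ we have $t_s\ge M^2$. Call an $\eps_s$-bicycle \emph{separated} if no two of its edges are $\eps_{s+1}^2$-twins. We first show that an $\eps_0$-bicycle with at most $M$ edges produces a separated one, for some $s$ in this range.

If an $\eps_s$-bicycle is not separated, fold one pair of twins. The result is an $\eps_{s+1}$-graph with fewer edges. It has no leaves and has a vertex of degree at least $3$, so its rank is at least $2$. If the rank is $2$, we continue with it. Otherwise take a connected subgraph of rank $3$ without leaves. It consists of at most six arcs between branch points. Deleting the longest leaves a graph that contains a bicycle, and we continue with that bicycle. In this case the number of edges has dropped by a factor $5/6$.

Consider a run $B_0\to\dots\to B_m$ of steps of the first kind in which $B_m$ has more than half as many edges as $B_0$. Some edge of $B_m$ has a single preimage in every $B_j$. Delete these edges. What remains of $B_j$ has one or two components, each of rank $1$. An immersion between connected graphs of rank $1$ is a covering on their cycles, and it is injective if this covering has degree one. So each step either merges two components or at least halves the length of a cycle. In both cases the product of the cycle lengths is at least halved, and therefore $m\le2\log_2M$. The process thus stops after $O(\log^2M)$ steps.

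Now take a separated $\eps_s$-bicycle. Transport along a spanning tree, as in Proposition \ref{generic}, gives $4d-4$ closing equations in $2d-2$ parameters. They hold up to $C^M\eps_s$, and their first two derivatives are at most $C^M$. By Lemma \ref{steer}(a), each of the two edges outside the tree carries a ball of radius $\eps_{s+1}^4$ whose double misses all the other edges. By Lemma \ref{steer}(b), the configuration is $\eps_{s+1}^{30}$-regular. There are at most $C^M$ combinatorial types. Lemma \ref{prob} bounds the probability by
\[
C^M\exp\big(-t_s+Ct_sM^{-9/10}\big)\le e^{-M}.
\]
Sum over $s$ and apply the Borel--Cantelli lemma.
\end{proof}

\subsection{Semiclassical defect measures}

Let $P_\rho=-h^2c_i^2\Delta-\rho$ on $\Omega_i$, with the boundary conditions of \eqref{wave}. A \emph{quasimode} is a sequence $u=u_h$, $h\to0$, with $\|u\|_{L^2}=1$ and $\|P_\rho u\|_{L^2}=o(h)$. Its Cauchy data are $D=u|_Y$ and $N_i=c_i^2hD_{x_n}u^i|_Y$. Thus $D=0$ on $\partial\Omega$ and $N_2=-N_1$ on $\Sigma$.

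These data are bounded in $L^2$. Indeed, Rellich's identity with a vector field normal to $Y$ bounds $N_1$ on $\partial\Omega$, and on $\Sigma$ it gives
\[
c_i^{-2}\|N_1\|^2-c_i^2\|h\nabla_\Sigma D\|^2+\|\rho^{1/2}D\|^2=O(1),\qquad i=1,2 .
\]
Since $c_1<c_2$, subtraction bounds $N_1$ and $h\nabla_\Sigma D$, and then $D$.

Pass to a subsequence. The functions $\mathbf 1_{\Omega_i}u$ have semiclassical measures $\mu_i$ on $\{p_i=0\}$, of total mass $1$. The pair $(D,N_1)$ has a nonnegative matrix measure on $T^*Y$. We write it as a finite measure $\m$ times the Gram matrix of two $\mathbb C^2$-valued functions $\sD,\sN_1$. In other words, for compactly supported symbols,
\[
\|\Op(\alpha)D+\Op(\beta)N_1\|^2\longrightarrow\int|\alpha\sD+\beta\sN_1|^2\,d\m .
\]
Put $\sN_2=-\sN_1$. The outgoing and incoming amplitudes on $\Hy_i$ are
\begin{equation}\label{amp}
\sv_i^\pm=2^{-1/2}\big(\lambda_i^{1/2}\sD\pm\lambda_i^{-1/2}\sN_i\big).
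\end{equation}
The same formula with $D,N_i$ defines functions $v_i^\pm$ microlocally in $\Hy_i$. Let $\nu$ be the measure on rays that equals $|\sv_i^+|^2\m$ on $\Hy_i\times\{i\}$. It may be infinite near the gliding points.

The next proposition uses the methods of \cite{GL,Miller}; see also \cite{GSW}.

\begin{prop}\label{meas}
Let $\mu_{\partial\Omega}$ and $\mu_\Sigma$ be the restrictions of $\mu_1$ and $\mu_2$ to the gliding points.
\begin{enumerate}
\item[(a)] $(\F_i)_*(|\sv_i^+|^2\m)=|\sv_i^-|^2\m$, and $\sv^+=S\sv^-$ almost everywhere on $\Hy_1\setminus\Cr$.
\item[(b)] $\int\tau\,d\nu+\|\mu_{\partial\Omega}\|+\|\mu_\Sigma\|=1$.
\item[(c)] On the gliding sets, $\mu_{\partial\Omega}$ and $\mu_\Sigma$ equal $|\sN_1|^2\m$ times a positive function. The first is invariant under the gliding flow. The derivative of the second along that flow is a finite measure.
\end{enumerate}
\end{prop}

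\begin{proof}
In the interior, $H_{p_i}\mu_i=0$. Near $Y$, apply Green's formula to the commutator of $P_\rho$ with $\Op(a_0)+\Op(a_1)hD_{x_n}$, where $a_0,a_1$ are compactly supported tangential symbols. In the limit,
\begin{equation}\label{green}
\int H_{p_i}(a_0+a_1\xi_n)\,d\mu_i=-\int\Big(2a_0\operatorname{Re}\langle\sD,\sN_i\rangle+a_1\big(c_i^{-2}|\sN_i|^2+c_i^2q_i^0|\sD|^2\big)\Big)d\m .
\end{equation}
On $\Hy_i$, the integrand on the right is $a|_{\xi_n=\sqrt{q_i^0}}\,|\sv_i^+|^2-a|_{\xi_n=-\sqrt{q_i^0}}\,|\sv_i^-|^2$, where $a=a_0+a_1\xi_n$. So $\mu_i$ does not charge the transversal boundary points, and its outgoing and incoming fluxes are $|\sv_i^\pm|^2\m$.

Let $\theta\in C_c^\infty(\RR)$ equal $1$ near $0$. Take $a_0=0$ and $a_1=\varphi(z)\theta(x_n/\eps)\theta(q_i^0/\eps)$. On the support, $\xi_n^2$ and $H_{p_i}q_i^0$ are $O(\eps)$, so the integrands are bounded. Dominated convergence gives
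\[
c_i^4\,\partial_{x_n}q_i\;\mu_i=-|\sN_i|^2\m\qquad\text{on }\{x_n=q_i^0=0\}.
\]
At gliding points this is the first assertion of (c).

At diffractive points the two sides have opposite signs, so both vanish, and these points contribute nothing to \eqref{green}. Every test function agrees on $\{p_1=0\}$ with some $a_0+a_1\xi_n$. Hence, near such points, $H_{p_1}\mu_1$ is the difference of the two transversal fluxes. These fluxes are finite, because the rays concerned have duration bounded below. Restricting this equation to the tangent geodesics shows that $\mu_1$ is invariant along them, through the contact. This proves the first part of (a), and (b).

Near gliding points take $a_0=\varphi(z)\theta(q_i^0/\eps)$ and $a_1=0$. By \eqref{glide}, dominated convergence applies again. It shows that the derivative of the gliding measure along the flow is $2\operatorname{Re}\langle\sD,\sN_i\rangle\m$, restricted to the gliding set. This proves (c).

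Finally, where $q_2^0<0$, elliptic factorization in $\Omega_2$ gives $\sN_2=\lambda_2\sD$. The relation $\sv^+=S\sv^-$ follows by algebra from this, \eqref{amp} and the boundary conditions.
\end{proof}

\subsection{Propagation of the amplitudes and decoherence}

For a real function $\omega$ on $\overline\Omega$, let $I\omega(e)$ be its integral along $e$ in Hamiltonian time.

\begin{prop}\label{fio}
Let $(K,\V)$ be a window. For $\rho\in\V$ there are uniformly bounded operators $U_1,U_2$ on $L^2(Y)$, depending measurably on $\rho$, with the following properties. Let $\supp a\times\{i\}\subset K$ and $a'=a\circ\F_i^{-1}$. Modulo $O(h\|a\|_{C^{k_0}})$,
\begin{equation}\label{egorov}
U_i\Op(a)=\Op(a')U_i,\quad U_i^*U_i\Op(a)=\Op(a),\quad U_iU_i^*\Op(a')=\Op(a').
\end{equation}
Suppose that $\|\omega\|_{C^{k_0}}\le h^{-o(1)}$, that $u$ and its Cauchy data are bounded in $L^2$, and that $(P_\rho-h\omega)u=o(h)$. Then, uniformly in $\rho\in\V$ and for $a$ bounded in $C^{k_0}$,
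\begin{equation}\label{transport}
\Op(a')v_i^-=U_i\Op(e^{\ii I\omega}a)v_i^++o(1).
\end{equation}
\end{prop}

\begin{proof}
This is the usual decoupling at a transversal boundary \cite{Taylor}, with the flux normalization of \cite{SZ}. We follow the dependence on $\omega$.

Near a ray choose coordinates $(s,y)$, $0\le s\le1$, such that the two pieces of $Y$ are $\{s=0\}$ and $\{s=1\}$, and $\dot s=H_{p_i}s>0$ on the ray. As a polynomial in the variable dual to $s$, $p_i$ has two simple real roots $\xi_+>\xi_-$. Apply \eqref{amp} on each level set of $s$, with the normal pointing towards increasing $s$, and regard the result as a pair of half-densities $w=(w_+,w_-)$. Then $w_+(0)=v_i^+$ and $w_+(1)=v_i^-$. Microlocally near the ray, in the Weyl quantization,
\[
hD_sw=\Op\big(\operatorname{diag}(\xi_+,\xi_-)+hB+h\omega B'\big)w+o(h),\qquad B'_{++}=1/\dot s,
\]
where $B,B'$ do not depend on $\omega$. Since $\xi_+\ne\xi_-$, a change of unknown of the form $1+h\Op(\cdot)$ removes the off-diagonal entries. It alters the traces by $h^{1-o(1)}$ and leaves a remainder $h^{2-o(1)}$. Conservation of the flux $\|w_+\|^2-\|w_-\|^2$ shows that $B_{++}$ is real.

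Let $U(s)$ be the unitary propagator of $hD_s-\Op(\xi_++hB_{++})$. Egorov's theorem gives \eqref{egorov} for $U(1)$. Let $a_s$ be the transport of $a$, and let $\Phi_s$ be the integral of $\omega$ along the ray up to level $s$. The $s$-derivative of $U(s)^*\Op(e^{\ii(I\omega-\Phi_s)}a_s)w_+$ is $o(1)$ in $L^2$. Integration gives \eqref{transport}.

With $\omega=0$ and $w_-=0$, the construction can be reversed. It produces, from any outgoing data, a microlocal solution with error $O(h^2)$. Hence two coordinate systems give the same $U(1)$ modulo $O(h)$ on their overlap, and a partition of unity defines $U_i$. Only finitely many derivatives of $\rho$ are used.
\end{proof}

From now on $h$ ranges over the numbers $n^{-1/2}$, $n\in\mathbb N$, and
\[
p=\log(1/h),\qquad L=\lceil(\log p)^2\rceil,\qquad\delta=e^{-\sqrt p},\qquad r=\delta^3 .
\]
Let $(y_j)$ be a maximal $r/8$-separated subset of $\overline\Omega$. Let $\phi_j(x)=\phi((x-y_j)/r)$, where $0\le\phi\in C_c^\infty(B(0,1))$ equals $1$ on $B(0,1/2)$. For independent standard Gaussian variables $\zeta=(\zeta_j)$, put
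\[
\omega=r^{-2}\sum_j\zeta_j\phi_j .
\]

\begin{lem}\label{split}
On an enlarged probability space one can realize, for each small $h$, the vector $\zeta$ and a random function $\rho_h$ independent of $\zeta$, so that almost surely, as $h\to0$,
\[
\max|\zeta_j|\le p,\qquad\|\rho-\rho_h\|_{C^{k_1}}\le h^{1/2},\qquad\|\rho-\rho_h-h\omega\|_{L^\infty}=o(h).
\]
\end{lem}

\begin{proof}
Choose trigonometric polynomials $\tilde\phi_j$ of degree $r^{-C}$ with $\|\tilde\phi_j-\phi_j\|_\infty\le r^{d+4}$. Let $A\zeta$ be the sequence of coefficients of $hr^{-2}\sum\zeta_j\tilde\phi_j$ in the basis $\sigma l^{-\log\log l}f_l$. Then $\|A\|\le hr^{-C\log\log(1/r)}<1$. So $\gamma$ has the law of $(1-AA^*)^{1/2}\gamma'+A\zeta$, with $\gamma'$ standard and independent of $\zeta$. Take $\rho_h=\rho-hr^{-2}\sum\zeta_j\tilde\phi_j$. The first bound follows from the Borel--Cantelli lemma, and it implies the other two.
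\end{proof}

\step{Trees and kernels}
For $z\in\Hy_1$, let $\TT_z$ be the tree whose vertices are the reduced words $g$ in $\F_1^{\pm1},\F_2^{\pm1}$ that can be applied to $z$. The edge directed from $g$ to $\F_ig$ carries the ray $(gz,i)$. The path from the root to $g$ is denoted by $(g,z)$. It is a \emph{$K$-path} if all its rays belong to $K$.

A \emph{kernel} is a finite family $a=(a_g)$ of matrix-valued functions in $C_c^\infty(\Hy_1)$ such that $(g,z)$ is a $K$-path for $z\in\supp a_g$. Its \emph{range} is the largest length of a word that occurs. It acts on square-summable functions on $\TT_z$ by the matrix $\pi_z(a)$ with entry $a_g(g'z)$ in position $(gg',g')$. Products and adjoints of kernels are defined through these matrices. We put
\[
[a]^2=\sup_z\sum_{(g,g')}\|\pi_z(a)_{g,g'}\|_{HS}^2,
\]
where the sum runs over the pairs of vertices whose connecting segment contains the root.

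The quantization of a kernel is
\[
\hat a=\sum_gU_g\Op(e^{\ii\Phi_g}a_g).
\]
Here $U_g$ is the word $g$ with $\F_i,\F_i^{-1}$ replaced by $U_i,U_i^*$. The phase $\Phi_g(z)$ is the sum of $\pm I\omega$ over the edges of $(g,z)$, with sign $+$ for an edge crossed in its own direction. In $\hat a$, the rays and the operators $U_i$ are always those of $\rho_h$.

\begin{thm}[Decoherence]\label{deco}
Let $(K,\V)$ and $(K',\V)$ be windows with $K$ in the interior of $K'$, and let $U_i$ be associated with the second one. Let $Q^\rho$ be a self-adjoint $2\times2$ kernel of range at most $2$ on $K$-paths, which is continuous and bounded in $C^{k_0}$ as a function of $\rho\in\V$. Assume that $\pi_z(Q^\rho)\ge0$ for all $z$ and $\rho$. Then, almost surely on the event $\rho\in\V$,
\[
\operatorname{Re}\widehat{Q^{\rho_h}}\ge-o(1)\qquad\text{as }h\to0 .
\]
\end{thm}

By Proposition \ref{bicycle} and Lemma \ref{split}, almost surely on that event and for small $h$,
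\begin{equation}\label{NB}
\rho_h\in\V,\text{ and }\rho_h\text{ has no }\delta^{1/2}\text{-bicycle in }K'\text{ with at most }3L^2\text{ edges}.
\end{equation}
Until the proof of the theorem we fix $\rho_h$ satisfying \eqref{NB}. Only $\zeta$ is random.

\begin{lem}\label{count}
Let $n\le L$, and consider the edges of depth $n$ in $\TT_z$ that are reached by $K'$-paths.
\begin{enumerate}
\item[(a)] At most four of them are pairwise $2\delta$-twins.
\item[(b)] At most $2L$ of them lie on a $K'$-path from the root, of length at most $L$, that contains another edge which is their $2\delta$-twin.
\end{enumerate}
\end{lem}

\begin{proof}
Otherwise take the subtree formed by $5$, respectively $2L+1$, such paths, and fold the twins by Lemma \ref{fold}. By \eqref{NB}, the quotient has rank at most $1$. Distinct paths from the root become distinct non-backtracking walks.

In a graph of rank at most $1$, two vertices are joined by at most two non-backtracking walks of a given length. This proves (a).

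For (b), the quotient has a cycle. Let $\Lambda$ be the union of this cycle and the shortest path to it from the root. A non-backtracking walk that leaves $\Lambda$ never returns, and uses each edge outside $\Lambda$ at most once. So our walks stay in $\Lambda$ for their first $n$ steps. Such a walk is determined by its direction around the cycle and its number of full turns. This leaves at most $2L$ possibilities.
\end{proof}

Call a kernel \emph{tame} if its range is at most $L$ and its matrix size and $C^{k_0}$ norm are at most $r^{-C\log L}=h^{-o(1)}$. Words of length at most $L$ have $C^{k_0}$ norm at most $C^L$. So for tame kernels on $K'$-paths, \eqref{egorov} and the Calder\'on--Vaillancourt theorem give
\begin{equation}\label{calc}
\widehat{ab}=\hat a\hat b,\qquad\widehat{a^*}=\hat a^*,\qquad\|\hat a\|\le C\sup_{g,z}\|a_g(z)\|\ \text{ if the range is at most }1,
\end{equation}
up to errors $h^{1/2-o(1)}(1+\max|\zeta_j|)^C$. Also $\|\hat a\|_{HS}\le h^{-d}$ for every $\zeta$. By interpolation, the Schatten norm of exponent $p$ satisfies
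\begin{equation}\label{schatten}
\|\hat a\|\le\|\hat a\|_{S_p}\le C(\|\hat a\|+h).
\end{equation}
We write $\nn A=(\EE\|A\|^p)^{1/p}$. In this norm the errors in \eqref{calc} are $O(h^{1/2-o(1)})$.

\begin{prop}\label{haag}
Every tame kernel $a$ on $K$-paths that does not depend on $\zeta$ satisfies
\[
\nn{\hat a}\le\exp(C\sqrt L\log L)\,([a]+1).
\]
\end{prop}

\begin{proof}
At the cost of a factor $L+1$, we may assume that all words of $a$ have the same length $n$. The case $n\le1$ is \eqref{calc}. For $n\ge2$ we find a kernel $\tilde a$, independent of $\zeta$, whose words all have length $\lfloor n/2\rfloor$ or all have length $\lceil n/2\rceil$, such that
\begin{equation}\label{halve}
[\tilde a]\le CL[a],\qquad\nn{\hat a}\le C\sqrt{pL}\,\big(\nn{\hat{\tilde a}}+h^{1/3}\big).
\end{equation}
The construction multiplies the size and the $C^{k_0}$ norm by at most $r^{-C}$. It can therefore be iterated $\lceil\log_2L\rceil$ times. Since $\log p\le\sqrt L$, the proposition follows.

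\smallskip\noindent\emph{1. Removing one half of the words.}
Write each word as $g=g_2g_1$, with $g_1$ of a fixed length. Let $a^j_g=\beta^j_ga_g$, where the $\beta^j_g\ge0$ are smooth and $\sum_j\beta^j_g\le CL$. Assume:
\begin{itemize}
\item[$(*)$] for each $j$, no point is within $r^2$ of $\bigcup_{g_2}\supp a^j_{g_2g_1}$ for more than $2L$ words $g_1$.
\end{itemize}
Let $\theta_{j,g_1}$ be a cutoff with values in $[0,1]$, equal to $1$ on this union and supported in its $r^2$-neighbourhood. Define the block row
\[
\tilde a_{g_2}(z)=\Row_{(j,g_1)}\ a^j_{g_2g_1}(g_1^{-1}z).
\]
Then $[\tilde a]\le CL[a]$, because a path through the root still contains the root when it is prolonged.

Let $\iota$ be the kernel whose coefficient $\iota_{g_1}$ sends block $j$ to block $(j,g_1)$ with factor $\theta_{j,g_1}$. Then $\Row_j(a^j)=\tilde a\,\iota$. The kernel $\iota^*\iota$ has range $0$ and equals $\operatorname{diag}_j\sum_{g_1}\theta_{j,g_1}^2\le2L$. By \eqref{calc},
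\begin{equation}\label{row}
\nn{\Row_j\widehat{a^j}}\le C\sqrt L\,\nn{\hat{\tilde a}}+h^{1/3}.
\end{equation}
If the adjoints of the $a^j$ satisfy $(*)$, with $g_2^{-1}$ in the role of $g_1$, the corresponding bound holds for the block column $\Col_j\widehat{a^j}$.

\smallskip\noindent\emph{2. Paths that repeat their middle edge.}
Take $g_1$ of length $\lceil n/2\rceil$, and call its last edge \emph{marked}. Cut each $a_g$ into \emph{pieces} by a smooth partition of unity at scale $r^2$, and choose a representative path in each piece. The paths of a piece stay within $C^Lr^2\le r^{3/2}$ of the representative.

Call a piece \emph{fresh} if no other edge of its representative is a $\delta$-twin of the marked edge. By Lemma \ref{count}(b), the sum of the pieces that are not fresh satisfies $(*)$, with a single index $j$. So \eqref{row} deals with that sum.

\smallskip\noindent\emph{3. Assigning a Gaussian variable to each fresh piece.}
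An index $j$ \emph{touches} a piece if $y_j$ is within $2r$ of a ray of its representative. At most $CL/r$ indices do so, and on the piece $\Phi_g$ depends only on their variables $\zeta_j$.

Consider the edges of the tree that are joined to the marked edge by a $K'$-path of length at most $2L$ and are not $\delta$-twins of it. Call $j$ \emph{good} if $y_j$ is within $r/4$ of the marked ray and farther than $2r$ from the rays of all these edges. There are at most $C^L$ such edges. By Lemma \ref{steer}(a), they exclude a length $C^Lr/\delta=o(1)$ of the middle third of the marked ray. So there are at least $c/r$ good indices.

If the piece is fresh and $j$ is good, only the marked edge meets $\supp\phi_j$. The coefficient of $\zeta_j$ in $\Phi_g$ then has modulus at least $c/r$ on the piece, and
\begin{equation}\label{mean}
|\EE_{\zeta_j}e^{\ii\Phi_g}|\le e^{-c/r^2}.
\end{equation}

Choose a random set $J$ of indices, each independently with probability $r/L$. Assign a fresh piece to $j$ if $j$ is good for it and is the only element of $J$ that touches it. The probability that a given piece is assigned to some index is at least $c/L$. Let $a^j$ be the sum of the pieces assigned to $j$, each divided by that probability. The sum of the fresh pieces is then $\EE_J\sum_{j\in J}a^j$. By the triangle inequality it suffices to treat a fixed $J$.

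The kernels $a^j$ satisfy $(*)$. Indeed, suppose that several pieces assigned to $j$ start near one point and have distinct words $g_1$. Follow these words in the tree of the representative of the first piece. The marked edges are distinct, have the same depth, and pass within $r$ of $y_j$. As $j$ is good for the first piece, they are all $\delta$-twins of its marked edge. By Lemma \ref{count}(a) there are at most four. The same argument, starting from the final points, gives $(*)$ for the adjoints.

\smallskip\noindent\emph{4. The Khintchine inequality.}
Condition on the $\zeta_j$ with $j\notin J$. The operators $A_j=\widehat{a^j}$, $j\in J$, are then independent, and by \eqref{mean} their means are $O(h^\infty)$ in Hilbert--Schmidt norm. The noncommutative Khintchine inequality \cite{LPP,Buchholz} states that, for independent signs $\epsilon_j$ and $p\ge2$,
\[
\Big(\EE_\epsilon\Big\|\sum\epsilon_jA_j\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\big(\|\Row_jA_j\|_{S_p}+\|\Col_jA_j\|_{S_p}\big).
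\]
By symmetrization and \eqref{schatten},
\[
\nn{\textstyle\sum A_j}\le C\sqrt p\,\big(\nn{\Row_jA_j}+\nn{\Col_jA_j}+h\big).
\]
Apply \eqref{row} to both terms. Among the finitely many kernels $\tilde a$ obtained in parts 2 and 4, the one with the largest $\nn{\hat{\tilde a}}$ satisfies \eqref{halve}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{deco}]
Fix $\rho_h$ satisfying \eqref{NB}, and normalize $Q=Q^{\rho_h}$ so that $0\le\pi_z(Q)\le1$. Put $m=\lfloor L/2\rfloor$ and $a=(1-Q)^m-1$. This kernel is tame. If $\Pi$ is the projection onto one of the subtrees hanging from the root of $\TT_z$, then
\[
\|\pi_z(a)\Pi-\Pi\pi_z(a)\|_{HS}\le m\,\|\pi_z(Q)\Pi-\Pi\pi_z(Q)\|_{HS}\le Cm .
\]
These commutators contain all the entries counted in $[a]$, except the diagonal entry at the root. So $[a]\le Cm$.

By Proposition \ref{haag} and Markov's inequality, $\|\hat a\|\le\exp(C\sqrt L\log L)$ outside an event of conditional probability $e^{-3p}=h^3$. These probabilities are summable over $h=n^{-1/2}$. When this bound holds and $\max|\zeta_j|\le p$, \eqref{calc} gives
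\[
\|1-\operatorname{Re}\hat Q\|^m=\|(1-\operatorname{Re}\hat Q)^m\|\le2+\exp(C\sqrt L\log L).
\]
Hence $\operatorname{Re}\hat Q\ge-CL^{-1/2}\log L$.
\end{proof}

\section{Proof of the characterization of observability}\label{sec3}

We prove Theorem \ref{main}. Fix $\rho$ satisfying Proposition \ref{generic}, together with $\rho_h$ and $\omega$ satisfying Lemma \ref{split}. We also require the conclusion of Theorem \ref{deco} for a countable family of kernels. This family is described in Step 5 and does not depend on $b$. In Steps 1 to 5 we assume that BCC holds and that observability fails.

\step{Step 1: Reduction to a quasimode}
We use the wave packet criterion of \cite{RTTT}. For a skew-adjoint generator with compact resolvent and an admissible observation operator $\mathcal O$, observability in some time holds if and only if there is $\eps>0$ such that $\|\mathcal Ow\|\ge\eps\|w\|$ for every $w$ whose spectrum lies in an interval of length $\eps$. Here admissibility follows from Rellich's identity near $\partial\Omega$.

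We obtain normalized combinations $u$ of eigenfunctions, with frequencies in $[h^{-1}-o(1),h^{-1}+o(1)]$, such that $\|bh\partial_nu\|\to0$. If the frequencies stayed bounded along a subsequence, some eigenfunction would have zero Cauchy data on $\Gamma\ne\emptyset$. Unique continuation in $\Omega_1$, and then in $\Omega_2$, excludes this. So $h\to0$, and after changing $h^{-1}$ by $o(1)$ we may assume $h^{-2}\in\mathbb N$.

Thus $u$ is a quasimode with $\sN_1=0$ over $\Gamma$. In particular, $\nu$ gives no mass to rays with an end over $\Gamma$.

\step{Step 2: The gliding rays carry no mass}
The measure $\mu_{\partial\Omega}$ is invariant and vanishes over $\Gamma$, so it is zero by BCC. For $\mu_\Sigma$ we use recurrence.

\begin{lem}\label{rec}
Suppose that $|\sv^+|=|\sv^-|$ almost everywhere outside a Borel set $Z\subset\Hy_1$. Let $A$ be a Borel set of rays containing all rays that start in $Z$. Then $\nu$-almost every ray of $A$ begins a chain that ends in $Z$ or returns to $A$.
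\end{lem}

\begin{proof}
After a ray ending at $z$, choose the successor $(z,i)$ with probability $|\sv_i^+(z)|^2/|\sv^+(z)|^2$. Start with the measure $\nu_0=\mathbf 1_A\nu$, and kill the chain when it ends in $Z$ or returns to $A$. Let $\nu_n$ be the distribution of the $n$-th ray. By Proposition \ref{meas}(a) and induction, $\nu_0+\dots+\nu_n\le\nu$. Since $\int\tau\,d\nu\le1$, almost every chain has finite duration. By Lemma \ref{short} it is killed.
\end{proof}

Apply the lemma with $Z=\Cr$ and with $A$ the set of rays starting in $\Cr$. Suppose a chain leads from $z\in\Cr$ to $z'\in\Cr$. If $z'\ne\pm z$, then $z\in\Cr_*$. If $z'=\pm z$, the chain gives a closed walk in a component of $\G$, which is a tree by Proposition \ref{generic}(a). The walk must turn back at a normal vertex, and again $z\in\Cr_*$.

So $|\sv_1^+|^2\m$ vanishes on $\Cr\setminus\Cr_*$. Applying this to the complex conjugate of $u$ gives the same for $|\sv_1^-|^2\m$. By \eqref{amp} and Proposition \ref{meas}(c), $\mu_\Sigma$ is carried by $\Cr_*$.

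Let $\varphi_t$ be the gliding flow. By Proposition \ref{meas}(c), $\|(\varphi_t)_*\mu_\Sigma-\mu_\Sigma\|\le C|t|$. Proposition \ref{generic}(b) and Fubini's theorem now give
\[
\mu_\Sigma(\Cr_*)=\lim_{s\to0}\frac1s\int_0^s\mu_\Sigma(\varphi_t^{-1}\Cr_*)\,dt=0 .
\]
Hence $\mu_\Sigma=0$, and $\sN_1=0$ on $\Cr$. As $S=1$ on $\Cr$, we have proved
\begin{equation}\label{mass}
\sv^+=S\sv^-\ \text{ almost everywhere on }\Hy_1,\qquad\int\tau\,d\nu=1 .
\end{equation}

\step{Step 3: The measure $\nu$ is carried by ordinary rays}
Lemma \ref{rec} now applies with $Z=\emptyset$. It implies that a Borel set $A$ is $\nu$-null if it has boundedly many rays in each component of $\G$ and none of them lies on a periodic chain. Indeed, the rays of $A$ that lead to no other ray of $A$ form a null set. Removing them repeatedly exhausts $A$.

Call normal vertices, critical vertices and tangent edges \emph{special}. Let $X_*$ be the set of rays whose component has a special element. A component has at most $2d-2$ special elements. Applying the previous remark to the rays within a given graph distance of them, we find that almost every ray of $X_*$ lies on a periodic chain.

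By Proposition \ref{generic}(a), these components are trees with at most two normal vertices. So a periodic chain in $X_*$ runs back and forth along the segment between two normal vertices. At each covector that it visits, exactly one of its rays comes in and one goes out. The amplitudes of the other rays vanish almost everywhere.

By \eqref{mass}, for almost every such ray $e$ we thus have $S_{e'e}=0$ whenever $e'$ leaves the periodic chain. Moreover $\nu|_{X_*}$ is invariant under the shift along these chains. Hence, for almost every $e\in X_*$, all branches from $e$ stay on its periodic chain and have no end over $\Gamma$. By BCC, $\nu(X_*)=0$.

\step{Step 4: An inequality on trees}
Identify a function $w$ on the edges of $\TT_z$ with the $\mathbb C^2$-valued function on vertices that lists its values on the outgoing edges. Put $(Ww)(e')=\sum_eS_{e'e}w(e)$, the sum running over the edges that end where $e'$ starts. The operator $W$ is unitary. A \emph{$k$-branch} is a branch with at most $k$ steps for which the product of the $|S_{e'e}|$ exceeds $1/k$.

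\begin{lem}\label{tree}
Let $w$ be finitely supported and let $f=w-Ww$. Let $A$ be a set of edges, each of which begins a $k$-branch and ends a $k$-branch containing an edge where $w=0$. Then, for $0<\eps\le1$,
\[
\sum_A|w|^2\le C_0k^4\Big(\eps\sum\ell|w|^2+\eps^{-1}\sum\ell^{-1}|f|^2\Big),
\]
where $C_0$ depends only on $\sup\ell$.
\end{lem}

\begin{proof}
An edge is \emph{inward} if it is directed towards the root, and \emph{outward} otherwise. The successors of an outward edge are outward. Let $w_{\rm in}$ be the restriction of $w$ to the inward edges, and let $f'$ be the restriction of $Ww_{\rm in}$ to the outward edges. On inward edges, $Ww_{\rm in}=Ww=w-f$. By unitarity,
\begin{equation}\label{leak}
\|f'\|^2=\sum_{\rm inward}\big(|w|^2-|w-f|^2\big)\le2\sum|w||f| .
\end{equation}
For a vertex $x$, let $\Delta(x)=|f(x)|+|f'(x)|$.

Let $e$ be outward and end at $x$. Any other edge ending at $x$ is inward, so each successor $e'$ satisfies $|w(e')-S_{e'e}w(e)|\le\Delta(x)$.

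Let $e$ be inward and start at $x$. The edges ending at $x$ are inward, and any other edge starting at $x$ is outward. Inverting $S$, we see that each predecessor $e'$ satisfies $|w(e')-\overline{S_{ee'}}\,w(e)|\le\Delta(x)$.

For $e\in A$, follow its forward branch if $e$ is outward, and its backward branch if $e$ is inward. In both cases we move away from the root and reach an edge where $w=0$. Hence $|w(e)|^2\le k^3\sum\Delta(x)^2$, the sum running over the vertices crossed. A vertex $x$ is used only by the nearest $k$ edges on its path to the root. Therefore
\[
\sum_A|w|^2\le k^4\sum\Delta^2\le k^4\Big(2\|f\|^2+4\sum|w||f|\Big)
\]
by \eqref{leak}. We conclude with $2|w||f|\le\eps\ell|w|^2+(\eps\ell)^{-1}|f|^2$.
\end{proof}

\step{Step 5: The ordinary rays carry no mass}
Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in the ordinary rays. Let $X_{k,\chi}$ be the set of ordinary rays that begin a $k$-branch and end a $k$-branch not contained in $\supp\chi$. This condition is open in the ray and in $\rho$, since the branches can be stopped at their first ray outside $\supp\chi$. For $\psi\in C_c^\infty(X_{k,\chi};[0,1])$, define the kernels
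\[
R=\ell^{-1/2}(1-W)\chi,\qquad Q=C_0k^4\big(\eps\ell\chi^2+\eps^{-1}R^*R\big)-\psi\chi^2 .
\]
By Lemma \ref{tree}, $Q$ is nonnegative on all trees, for all densities in a small ball $\V$.

The countable family announced above is obtained by restricting $k,1/\eps$ to integers, $\V$ to a countable base, and $\chi,\psi$ to a countable set of smooth functions. We choose this set so that every continuous compactly supported function with values in $[0,1]$ is a uniform limit of its elements, with smaller supports.

We have $(P_{\rho_h}-h\omega)u=o(h)$. Let $v=(v_1^+,v_2^+)$, microlocalized to a neighbourhood of $\supp\chi$. By \eqref{transport} for $\rho_h$, and since $\rho_h\to\rho$,
\[
\|\hat Rv\|^2\longrightarrow\E(\chi):=\sum_i\int_{\Hy_i}\frac1{\ell(z,i)}\Big|\chi(z,i)\sv_i^+-\sum_jS_{ij}\,\chi(\F_j^{-1}z,j)\,\sv_j^-\Big|^2d\m .
\]
Apply Theorem \ref{deco} to $v$, and let $\psi$ tend to the indicator of $X_{k,\chi}$. We obtain
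\begin{equation}\label{key}
\int_{X_{k,\chi}}\chi^2d\nu\le C_0k^4\Big(\eps\int\ell\,d\nu+\eps^{-1}\E(\chi)\Big).
\end{equation}

Let $X_k$ be the set of ordinary rays that begin a $k$-branch and end a $k$-branch reaching a point where $b>1/k$. Let $O_k$ be the open set of ordinary rays with no end at a point where $b\ge1/k$. By Steps 1 and 3, $\nu$ is carried by $O_k$. If $\supp\chi\subset O_k$, then $X_k\subset X_{k,\chi}$. By approximation, \eqref{key} therefore holds with $X_k$ on the left for all $\chi\in C_c(O_k;[0,1])$.

It remains to remove $\chi$. The function $\E^{1/2}$ satisfies the triangle inequality on Borel functions. Proposition \ref{meas}(a), Lemma \ref{short} and \eqref{mass} give
\begin{equation}\label{two}
\E(\chi)\le C\int\frac{\chi^2}\ell\,d\nu,\qquad\E(\chi)\le2\int\sum_{e'}\frac{|S_{e'e}|^2}{\ell(e')}\,|\chi(e')-\chi(e)|^2\,d\nu(e).
\end{equation}
Let $\chi_\kappa=\theta(\ell/\kappa)$, where $\theta$ is smooth, increasing, $0$ on $[0,1]$ and $1$ on $[2,\infty)$. The measure $\ell^{-1}\nu$ is finite on $\supp\chi_\kappa$. Multiply $\chi_\kappa$ by cutoffs increasing to the indicator of $O_k$. The first bound in \eqref{two} shows that our inequality extends to $\chi_\kappa$.

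For $\chi=\chi_\kappa$, the integrand in the second bound is at most $C\ell(e)$. For a refraction this is Lemma \ref{short}. For a reflection it follows from $|\chi_\kappa(e')-\chi_\kappa(e)|\le C\ell(e)$, which is also a consequence of that lemma. The integrand tends to zero pointwise as $\kappa\to0$, and $\int\ell\,d\nu<\infty$. So $\E(\chi_\kappa)\to0$.

Letting $\kappa\to0$ and then $\eps\to0$ gives $\nu(X_k)=0$. By BCC, applied to $e$ and to $\bar e$, every ordinary ray $e$ belongs to some $X_k$. Hence $\nu=0$, which contradicts \eqref{mass}. This proves that BCC is sufficient.

\step{Step 6: Necessity}
Suppose that no branch from some ray $e$ reaches $\Gamma$. We may assume that no branch from $e$ contains a singular ray. Indeed, if the component of $e$ has a singular ray, it is a tree with finitely many special elements and at most one normal vertex. An infinite branch from $e$ then turns back at most once, and eventually moves away from all special elements. We replace $e$ by a ray far along this branch.

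Fix $T$. By Lemma \ref{short} and K\"onig's lemma, the branches from $e$ meet $Y$ finitely many times up to time $T$. Send a Gaussian beam of unit energy along $e$. We use the standard construction \cite{Ralston,MZ}. At a transversal, noncritical point, an incident beam is completed to a solution modulo $O(h^\infty)$ by beams along its successors, together with an evanescent layer in the case of total reflection. The leading amplitudes on the central rays are given by $S$. A beam with coefficient zero has energy $o(1)$, and we cut it off once it has left $Y$.

This produces an approximate solution whose source is $o(1)$ in $L^1(0,T;L^2)$. By admissibility, it has the same observation as the true solution, up to $o(1)$. Its normal derivative is bounded in $L^2$ and concentrates at finitely many points where $b=0$. So \eqref{obs} fails.

Suppose finally that a geodesic of $\partial\Omega$ avoids $\Gamma$. As in \cite{BG}, approximate it on $[0,T]$ by a chain of short rays $e_n$, reflected at points $y_n$. The observation of a unit beam along this chain is asymptotically at most $C\sum b(y_n)^2\ell(e_n)\le CT\max b(y_n)^2$. This is arbitrarily small, and \eqref{obs} fails again. Theorem \ref{main} is proved. \qed

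\section{The branch condition allows small regions, but is not sufficient for every density}\label{sec4}

\begin{lem}\label{open}
For a fixed open set $\Gamma$, BCC is an open condition on $\rho\in\Ad$.
\end{lem}

\begin{proof}
By compactness, the geodesics of $\partial\Omega$ meet $\Gamma$ within a uniform time. This persists for nearby densities, and for the chains of short rays that follow these geodesics. Every ray begins a branch that reaches $\partial\Omega$, so it remains to consider a compact set of rays starting on $\partial\Omega$. A finite branch to $\Gamma$ persists under small changes of the ray and of $\rho$. A tangent ray becomes a ray missing $\Sigma$, or two rays joined by a total reflection. Near a critical point the reflection coefficient is close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Take $\theta<\pi/3$ close to $\pi/3$ such that $\pi$, $1/\sqrt3$ and $\cot(\theta-\pi/6)-\cot\theta$ are rationally independent. Let $\Omega$ be the unit disc, let $\Omega_2$ have radius $r_0$, and set
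\[
c_1=1,\qquad c_2=\frac{\sin(\pi/3)}{\sin\theta},\qquad r_0=\frac{\sin(\theta-\pi/6)}{\sin\theta}.
\]
Then $c_2$ is close to $1$ and $r_0$ is close to $1/\sqrt3$. Let $\Gamma$ be the complement of three short closed arcs centred at the cube roots of unity.

\emph{BCC holds.} By rotation invariance, a ray from $\partial\Omega$ has a branch whose successive points on $\partial\Omega$ advance by a fixed angle. At normal incidence, refraction gives the angle $\pi$. At Brewster's angle, refraction gives an angle close to $2\arccos(1/\sqrt6)\in(2\pi/3,\pi)$. In all other cases the branch that stays in $\Omega_1$ gives an angle in $(0,2\arccos r_0]$, and $2\arccos r_0<2\pi/3$. If the arcs are short enough, none of these sequences stays in them. Lemma \ref{open} and Theorem \ref{main} now give the last assertion of the theorem.

\emph{Observability fails for $\rho=1$.} Consider solutions with frequency $\Lambda$ and angular dependence $e^{\ii m\vartheta}$, with $m/\Lambda$ near $\sin(\theta-\pi/6)$. Put
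\[
\Theta_1=\int_{r_0}^1\sqrt{\Lambda^2-\frac{m^2}{s^2}}\,ds,\qquad\Theta_2=\frac\pi4+\int_{c_2m/\Lambda}^{r_0}\sqrt{\frac{\Lambda^2}{c_2^2}-\frac{m^2}{s^2}}\,ds .
\]
By Debye's asymptotics for Bessel functions, the eigenfrequencies are the zeros of a real continuous function
\begin{equation}\label{secular}
A_1\cos\Theta_1\sin\Theta_2+A_2\sin\Theta_1\cos\Theta_2+O(1/m),
\end{equation}
where $A_1,A_2>0$ depend smoothly on $m/\Lambda$. At $m/\Lambda=\sin(\theta-\pi/6)$ we compute
\[
\Theta_1=m\Big(\cot\big(\theta-\tfrac\pi6\big)-\cot\theta-\tfrac\pi6\Big),\qquad\Theta_2=\frac\pi4+m\Big(\frac1{\sqrt3}-\frac\pi6\Big),\qquad\partial_m\Theta_1=\partial_m\Theta_2=-\frac\pi6 .
\]
By Kronecker's theorem, both phases tend to $0$ modulo $\pi$ along a sequence $m\to\infty$.

Keep $\Lambda$ and replace $m$ by $m+3j$, with $j$ fixed. Both phases then tend to $-j\pi/2$ modulo $\pi$. There the main term of \eqref{secular} has a simple zero in $\Lambda$, because $\partial_\Lambda\Theta_i\ge c>0$. So there is an eigenfunction $u_j$ with index $m+3j$ and frequency $\Lambda_j=\Lambda+o(1)$. Normalize it by $\partial_nu_j=e^{\ii(m+3j)\vartheta}$ on $\partial\Omega$.

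By Rellich's identity and orthogonality, $u=n^{-1/2}\sum_{j=0}^{n-1}e^{\ii\Lambda_jt}u_j$ has energy at least $c$, with $c$ independent of $n$. As $m\to\infty$, $|\partial_nu|^2$ converges to the Fej\'er kernel of order $n$ evaluated at $3\vartheta$, uniformly for bounded $t$. The integral of this kernel over $\Gamma$ tends to $0$ as $n\to\infty$. So \eqref{obs} fails for every $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coating}]
By Lemma \ref{open} and Theorem \ref{main}, it suffices to verify BCC for $\rho=1$. Let $\eta_B=(c_1^2+c_2^2)^{-1/2}<1/c_2$.

Only finitely many chords of the ellipse have $|\eta|\in\{0,\eta_B\}$ at both ends. Otherwise, by analyticity, all chords that leave at a certain angle would arrive at a fixed angle. If $\{q=1\}$ is the ellipse, with $q$ a quadratic form, then $|\nabla q|$ times the cosine of the angle of incidence is the same at both ends $y,y'$ of a chord. So $|\nabla q(y')|/|\nabla q(y)|$ would be constant, and equal to $1$ by iteration. Then $y\mapsto y'$ would be a symmetry of the ellipse without fixed point, that is, $y'=-y$. But the chords through the centre do not have a constant angle.

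Let $I\subset\Sigma$ be an open set of length less than $\kappa/2$ containing the endpoints of these chords, and let $\Gamma=\{y+\eps n(y):y\in I\}$. In normal coordinates $(s,x_n)$ in the layer $\Omega_1$, the momentum $\eta$ dual to $s$ is preserved by reflections. Along rays, $\dot\eta=O(\eps)$ and $\dot s=2c_1^2\eta(1+O(\eps))$, and each ray has length $O(\sqrt\eps)$. Suppose that $|\eta|$ is at a fixed distance from $\{0,\eta_B\}$ and that $\eps$ is small. Then the successive reflections form a branch that goes around the layer and meets $\Gamma$.

Suppose that BCC fails along a sequence $\eps\to0$, and take a ray none of whose branches reaches $\Gamma$. On its branches, every ray in the layer has $|\eta|$ within $o(1)$ of $\{0,\eta_B\}$. One of these rays is therefore refracted into a chord of the ellipse, and that chord is refracted back into the layer. Along a subsequence, the chord converges to one of the finitely many chords above. The last ray then ends in $\Gamma$ for small $\eps$, a contradiction.
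\end{proof}

\section{Conclusion}

For a strictly convex fast inclusion and almost every density in $\Ad$, observability is decided by the branches alone. The sizes of the nonzero reflection and transmission coefficients play no role, and neither does interference.

The proof has three limits. It gives no value for the control time, and we do not claim that this time equals the time needed for one branch to reach $\Gamma$. It says nothing about a prescribed density, for which Theorem \ref{counter} shows that BCC may be insufficient. Finally, the randomness is in the density. It is natural to expect the same theorem for $\rho=1$ and almost every shape of the two boundaries. This would need a substitute for Lemma \ref{steer}, since a perturbation of the boundary acts on all rays through a given point, and we leave it open.

\end{document}
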